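# How Many Clusters Can Maximum Margin Multiple Instance Clustering Return?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Maximum Margin Multiple Instance Clustering (M³IC) is asked to divide a collection of bags into $k$ clusters. In practice it is solved through a relaxation, M³IC-MBM, which compares the best score of an instance with the average of its other scores instead of the second best. This paper shows that the relaxation puts a ceiling on the number of clusters, and determines that ceiling up to a constant factor. In dimension $d$, an optimal solution has $O(d^2\log d)$ nonempty clusters, whatever the data, the bag sizes, the requested number $k$, and the regularization and balance parameters. Conversely, on some datasets every optimal solution has $\Omega(d^2\log d)$ nonempty clusters. The unrelaxed problem has no ceiling, already in dimension three. The proofs reduce the question to counting the vertices of a polytope that cannot be enclosed in another one with a smaller sum of squared vertex norms.

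**Index Terms—** Multiple Instance Clustering, Maximum Margin, Modified Bag Margin, Empty Clusters, Random Polytopes

## 1 INTRODUCTION

In multiple instance problems, an object such as an image or a document is described by a *bag* of feature vectors, called *instances*, of which only a few may be relevant. Zhang, Wang, Si and Li [12] proposed M³IC for clustering such objects. It learns one linear score for each of $k$ clusters, and asks every bag to contain an instance whose best score exceeds its second best by a large margin.

The second best score is awkward to optimize, so [12] replaces it by the mean of the $k-1$ losing scores. The resulting *Modified Bag Margin (MBM)* is convex in the weights. A balance constraint is included to prevent degenerate clusterings.

However, it has not been examined whether the relaxed problem can still deliver the $k$ clusters requested. There is no obstacle of expressiveness, since $k$ linear scores can cut even the plane into $k$ regions. The question is how many regions an *optimal* solution can use.

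This paper shows that the answer is $\Theta(d^2\log d)$ in dimension $d$. The upper bound does not depend on the data. Any solution with more clusters is beaten by one that has a smaller norm, is at least as balanced in the sense of the constraint, and has at least as large an MBM on every possible bag. The lower bound comes from a random polytope whose vertices occupy logarithmically many length scales. We also show that the ceiling is created by the relaxation and is absent from the original M³IC.

## 2 RELATED WORKS

### 2.1 Maximum Margin Clustering

Maximum margin clustering was introduced by Xu et al. [10] and extended to several classes in [11]. Both use balance constraints to exclude trivial labelings. In [12], the principle is carried over to bags, and the relaxed problem is solved by the constrained concave-convex procedure (CCCP) and cutting planes. The theory there concerns the convergence of this solver. To our knowledge, no bound on the number of nonempty clusters was known beyond $\min(k,n)$, where $n$ is the number of bags.

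Relaxations of other clustering objectives are known to lose clusters. For example, Rangapuram et al. [6] show that a continuous relaxation of balanced $k$-cut can have optima with $k-2$ empty parts. The ceiling studied here applies to every optimum on every dataset.

### 2.2 Economical Enclosing Polytopes

The closest geometric work is that of Bezdek and Litvak [2]. Their *vertex index* of a symmetric convex body $K$ is the least value of $\sum_i\|p_i\|_K$ over polytopes $\mathrm{conv}\{p_i\}\supseteq K$. They bound it by $O(d^{3/2}\log d)$, and obtain lower bounds from a volume estimate of Ball and Pajor [1]. In that problem each vertex costs at least one, so a bound on the cost is also a bound on the number of vertices. In ours the cost is the squared Euclidean norm, and vertices can be arbitrarily cheap. It is therefore not evident that their number is bounded at all.

## 3 THE NUMBER OF CLUSTERS

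### 3.1 Problem Statement

Let $B_1,\dots,B_n\subset\mathbb R^d$ be finite bags, with $d\ge2$, and let $W=(w_1,\dots,w_k)$ be the weight vectors. We write $|\cdot|$ for both Euclidean norm and cardinality. Logarithms are natural, and constants in $O(\cdot)$ are absolute. For a finite family $W$, with repetitions allowed, put

$$E(W)=\sum_{w\in W}|w|^2,\qquad \Sigma W=\sum_{w\in W}w,\qquad h_W(x)=\max_{w\in W}\langle w,x\rangle .$$

The modified margin of a bag $B$ is

$$\mathrm{MBM}_W(B)=\frac{k}{k-1}\max_{x\in B}\Big(h_W(x)-\frac1k\langle \Sigma W,x\rangle\Big).\tag{1}$$

Let $\mu$ be the sum of the means of the $n$ bags. For $C>0$ and $l\ge0$, the M³IC-MBM problem [12, problem (8)] is

$$\min_W\ \frac12E(W)+\frac Cn\sum_{i=1}^n\big(1-\mathrm{MBM}_W(B_i)\big)_+\qquad\text{s.t.}\quad |\langle w_p-w_q,\mu\rangle|\le l\quad\forall p,q.\tag{2}$$

A bag is assigned to the index with the best score on an instance attaining (1), with ties going to the smallest index. So there are at most as many nonempty clusters as distinct weight vectors.

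The original M³IC problem [12, problem (4)] uses the gap between the two best scores as the margin. We need it only for bags with one instance, where it is otherwise identical to (2).

### 3.2 Motivation

A common translation of the weights changes neither the margins nor the balance constraint. Hence every optimum has $\Sigma W=0$. By (1), the margins then depend only on the polytope $\mathrm{conv}\,W$, and cannot decrease when it is enlarged. A larger polytope with fewer vertices may well be cheaper.

For example, take $k$ equally spaced unit vectors in the plane as one-instance bags. Require margin one, and measure weights in units of $(k-1)/k$. Using all $k$ clusters costs $E(W)\ge k$. A regular pentagon circumscribed about the unit circle, padded with zero vectors, costs $5/\cos^2(\pi/5)<7.7$. So for $k\ge8$ some cluster is left empty.

### 3.3 Formulation

The main results are as follows.

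**Theorem 1:** There is an absolute constant $c_1$ with the following property. If a feasible $W$ for problem (2) contains more than $c_1d^2\log d$ distinct vectors, then some feasible $W'$ has $E(W')<E(W)$ and $\mathrm{MBM}_{W'}(B)\ge\mathrm{MBM}_W(B)$ for every bag $B\subset\mathbb R^d$. In particular, every optimal solution has at most $c_1d^2\log d$ nonempty clusters.

**Theorem 2:** There is an absolute constant $c_2>0$ with the following property. For all large $d$ and all $k\ge d^2\log d$, there are a dataset of one-instance bags in $\mathbb R^d$ and a value of $C$ such that, for every $l$, every optimal solution of (2) has at least $c_2d^2\log d$ nonempty clusters.

**Theorem 3:** For every $k\ge4$, there are a dataset of one-instance bags in $\mathbb R^3$ and a value of $C$ such that, for every $l$, every optimal solution of the original M³IC problem has $k$ nonempty clusters.

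To put Theorem 1 in geometric form, let $\nu=\mu/|\mu|$, or any unit vector if $\mu=0$. The *slab* of $W$ is the smallest region between two hyperplanes orthogonal to $\nu$ that contains $W$. Call $W$ *irreducible* if no family $W'$ of the same size, lying in this slab, satisfies

$$\Sigma W'=\Sigma W,\qquad \mathrm{conv}\,W'\supseteq W,\qquad E(W')<E(W).$$

Such a $W'$ would have all the properties required in Theorem 1. So it suffices to show that an irreducible family has $O(d^2\log d)$ distinct points.

Irreducibility is preserved by translating $W$ and by reversing $\nu$. It is also preserved by embedding $\mathbb R^d$ in a larger space, since a competitor can be projected back. We may therefore assume that $d$ is large.

### 3.4 The Upper Bound

Let $W$ be irreducible with $N$ distinct points. We may assume $N\ge10^5d$. Let $H$ be the width of the slab, and let $Z(v)$ be the *height* of $v$ above its bottom hyperplane. After reversing $\nu$ if necessary, the set $X_0$ of distinct points of height at most $H/2$ has size $N_0\ge N/2$.

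#### 3.4.1 Reservoir

We first free many weight vectors at a small cost. They will later absorb changes in the sum.

Let $r>0$ be the least radius of a closed ball containing $\lceil N_0/4\rceil$ points of $X_0$, and let $I$ consist of that many points in such a ball. Let $\alpha\le\beta$ be the extreme heights in $I$. At least half of $I$ lies in one closed half of this height range. Suppose it is the lower half; otherwise exchange the roles of $\alpha$ and $\beta$ in this construction. Let $w$ be a highest point of $I$, and let $J$ consist of the points of $I\setminus\{w\}$ in the lower half.

Project $J$ from $w$ onto the hyperplane $Z=\alpha$. The image of $v$ is $v+t(v-w)$ with $0\le t\le1$, where $t=0$ if $\alpha=\beta$. The images lie within $4r$ of the orthogonal projection of $w$ on that hyperplane. So they lie in a cross-polytope centered there, with $2(d-1)$ vertices and circumradius $4r\sqrt d$.

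Replace $J$ by these vertices and $M=|J|-2(d-1)$ copies of the point $o$ that keeps the sum unchanged. We have $M\ge N/20$ and $M\ge|J|/2$. Hence $|o-w|=O(r)$, and

$$Z(o)-\alpha=\frac1M\sum_{v\in J}(Z(v)-\alpha)\in[0,\beta-\alpha].$$

Move the origin to $o$, so that $Z(0)\le H/2$. The new family lies in the slab, and its energy $E$ is at most $E(W)+O(d^2r^2)$. Its convex hull contains $W$ even without the $M$ copies of the origin.

By the minimality of $r$, fewer than $\lceil N_0/4\rceil$ points of $X_0$ have norm less than $r$. So we can fix a set

$$X\subseteq X_0\setminus I,\qquad |X|=\lfloor M/100\rfloor,\qquad |v|\ge r\ \text{ for all } v\in X.$$

Since $N=O(|X|)$, it remains to bound $|X|$. From now on irreducibility is used only through the following inequality.

**Lemma 4:** Let $S\subseteq X$, and let $U$ be a family in the slab with $|U|\le|S|+4d$ and $S\subseteq\mathrm{conv}((X\setminus S)\cup U)$. Let $s\ge0$ be an integer and $y,\rho\ge0$. Suppose that $\sum_UZ-\sum_SZ\le sy$, and that $X\setminus S$ contains $5s$ points of norm at most $\rho$ and height at least $y$. Then

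$$E(S)-E(U)\le\frac4M|\Sigma S-\Sigma U|^2+O(s\rho^2+d^2r^2).\tag{3}$$

*Proof:* See Appendix A.

#### 3.4.2 One Scale

Write $x_v=v-\langle v,\nu\rangle\nu$ for the horizontal part of $v$.

**Lemma 5:** Let $G\subseteq X$ be nonempty, with $\rho/2<|v|\le\rho$ for all $v\in G$.

(a) $|G|=O(d^2)$.

(b) If $\rho\ge dr$, then $\sum_{v\in G}\langle v,e\rangle^2=O(\rho^2\sqrt{|G|})$ for every unit vector $e\perp\nu$.

*Proof:* (a) Assume $|G|\ge40d$. Let $S$ be $G$ without its $20d$ highest points, and let $y$ be the largest height in $S$. Place a horizontal cross-polytope of circumradius $\rho\sqrt d$, centered on the axis $\mathbb R\nu$, at each of the two extreme heights of $S$. Let $U$ consist of their $4(d-1)$ vertices. Then $S\subseteq\mathrm{conv}\,U$, $E(U)=O(d^2\rho^2)$ and $|\Sigma U|\le4d\rho$.

Also $|\Sigma S|^2\le|S|E(S)\le ME(S)/100$ and $r\le\rho$. So (3) with $s=4d$ gives $E(S)\le0.08E(S)+O(d^2\rho^2)$. Since $E(S)\ge|G|\rho^2/8$, the claim follows.

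(b) Assume $|G|>10$ and put $R=|G|^{1/4}\rho$. Set aside the ten highest points. Let $S$ consist of the remaining points with $a_v:=\langle v,e\rangle\ge2\rho^2/R$, and suppose $S\neq\emptyset$. For $v\in S$ define

$$p_v=Re+\langle v,\nu\rangle\nu,\qquad \delta_v=\frac{a_v}{10R}(v-p_v)=\frac{a_v}{10R}(x_v-Re).$$

Let $U$ consist of all the points $v+\delta_v$, together with the highest and the lowest $p_v$. Each $v$ lies between $v+\delta_v$ and $p_v$, so $S\subseteq\mathrm{conv}\,U$. The $\delta_v$ are horizontal, so Lemma 4 applies with $s=2$ and $y=\max_SZ$.

We have $|\delta_v|\le a_v/5$. Since $|x_v|^2\le\rho^2\le Ra_v/2$, we also have $2\langle v,\delta_v\rangle\le-a_v^2/10$. Therefore

$$E(S)-E(U)\ge0.06\sum_Sa_v^2-4R^2,\qquad \frac4M|\Sigma S-\Sigma U|^2\le0.004\sum_Sa_v^2+O(R^2).$$

By (3), $\sum_Sa_v^2=O(R^2)$. The same holds with $-e$ in place of $e$. All other points contribute at most $10\rho^2+4|G|\rho^4/R^2=O(R^2)$. ∎

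#### 3.4.3 Separated Scales

Put $\gamma=1/(1000d)$ and $Y=\{v\in X:|v|\ge d^3r\}$. For $u,v\in Y$, write $u\to v$ if

$$|u|\ge d^3|v|\qquad\text{and}\qquad\langle u,v\rangle\ge\gamma|u||v|.$$

The arrow is *descending* if $Z(u)\ge Z(v)$, and *ascending* otherwise.

**Lemma 6:** There is no path of two descending arrows, and no path of six ascending arrows.

*Proof:* Put $\sigma_v=\gamma|v|/100$. Suppose that $u\to v$, and that these points currently occupy positions $\tilde u,\tilde v$ within $\sigma_u,\sigma_v$ of their original ones. To *push $v$ from $u$* means to replace $\tilde v$ by $\tilde v+\sigma f$, where $f=(\tilde v-\tilde u)/|\tilde v-\tilde u|$ and $0\le\sigma\le\sigma_v$. The push is *full* if $\sigma=\sigma_v$. A push can only enlarge the convex hull.

For large $d$, the vector $f$ is within $\gamma/10$ of $-u/|u|$. Hence $\langle\tilde v,f\rangle\le-\gamma|v|/2$, and the push lowers the energy by at least $99\sigma^2$. After at most three pushes, of lengths $\sigma_i$, the squared change in the sum is at most $3\sum\sigma_i^2$. So whenever Lemma 4 applies,

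$$\sum\sigma_i^2=O(s\rho^2+d^2r^2).\tag{4}$$

On the other hand, $\sigma_v^2=10^{-10}d^{-2}|v|^2$ and $d^2r^2\le d^{-4}|v|^2$. For large $d$, (4) therefore excludes a full push of $v$ when $s=0$. It also does so when $s=1$ and $\rho\le d^{-3}|v|$.

Let $u_1\to u_2\to u_3$ be descending. Push $u_3$ from $u_2$ until the push is full or the point is on the bottom of the slab. No height increases, so we can take $s=0$, and the bottom must be reached first. Next push $u_2$ from $u_1$, with the same conclusion. Both points are now on the bottom, so $u_3$ can be pushed fully from $u_2$. This is a contradiction.

Let $u_1\to\dots\to u_7$ be ascending. Push $u_2$ fully from $u_1$. Its height increases by at most $Z(u_2)\le H/2$, so it stays in the slab. The five points $u_3,\dots,u_7$ allow us to apply Lemma 4 with $s=1$, $y=Z(u_2)$ and $\rho=|u_3|$. This is again a contradiction. ∎

#### 3.4.4 Counting

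The last step is a weighted variant of the classical fact that $\mathbb R^d$ contains at most $2d$ pairwise non-acute directions [7].

*Proof of Theorem 1:* Let shell $j$ be the set $\{2^{j-1}<|v|\le2^j\}$. The set $X\setminus Y$ meets $O(\log d)$ shells, so it has $O(d^2\log d)$ points by Lemma 5(a). Color each $v\in Y$ by four quantities:

- the length of the longest descending path ending at $v$;
- the length of the longest ascending path ending at $v$;
- whether $\langle v,\nu\rangle\ge0$;
- its shell index modulo $\lceil3\log_2d\rceil+1$.

By Lemma 6 there are $O(\log d)$ colors. We show that each has $O(d^2)$ points.

No arrow joins two points of the same color. So if two such points $u,v$ lie in different shells, then

$$\langle x_u,x_v\rangle\le\langle u,v\rangle<\gamma|u||v|.\tag{5}$$

Call $v$ *steep* if $|x_v|<|v|/2$. Two steep points of one color have cosine at least $3/4-1/4$. By (5), the steep points of a color lie in one shell, so there are $O(d^2)$ of them.

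Let $G_j$ be the set of remaining points of this color in shell $j$, and discard the empty $G_j$. For $v\in G_j$ put $q_v=2^{-j}x_v$, so that $1/4\le|q_v|\le1$. Define

$$t_j=\sqrt{|G_j|},\qquad A_j=\frac1{t_j}\sum_{v\in G_j}q_vq_v^T,\qquad b_j=\frac1{t_j}\sum_{v\in G_j}q_v,\qquad T=\sum_jt_j .$$

Lemma 5(b) bounds the operator norm of $A_j$ by an absolute constant $K$. Moreover $t_j/16\le\mathrm{tr}A_j\le t_j$. Thus $\mathrm{tr}A_j^2\le Kt_j$, and the Cauchy–Schwarz inequality gives $|b_j|^2\le Kt_j$.

For points in different groups, $\zeta=\langle q_u,q_v\rangle$ lies in $[-1,\gamma]$ by (5), so $\zeta^2\le2\gamma-\zeta$. Summing gives

$$\mathrm{tr}(A_iA_j)\le2\gamma t_it_j-\langle b_i,b_j\rangle\qquad(i\ne j).$$

Also $-\sum_{i\ne j}\langle b_i,b_j\rangle\le\sum_j|b_j|^2$, because $|\sum_jb_j|^2\ge0$. With $A=\sum_jA_j$, we obtain

$$\frac{T^2}{256d}\le\frac{(\mathrm{tr}A)^2}{d}\le\mathrm{tr}A^2\le2KT+\frac{T^2}{500d}.$$

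Hence $T=O(d)$, and $\sum_j|G_j|\le T^2=O(d^2)$. ∎

### 3.5 The Lower Bounds

#### 3.5.1 From Polytopes to Datasets

In either clustering problem, let $f_W(x)$ be the margin of the bag $\{x\}$. It is nonnegative, continuous in $(W,x)$, and positively homogeneous in $x$.

**Lemma 7:** Let $W$ consist of $k$ vectors, with $f_W>0$ outside a finite union of hyperplanes. Suppose that $\mathrm{conv}\,W'$ has at least $K$ vertices for every $k$-tuple $W'$ with $\Sigma W'=0$, $E(W')\le E(W)$ and $f_{W'}\ge f_W$. Then there are a dataset of one-instance bags and a value of $C$ such that, for every $l$, every optimum has at least $K$ nonempty clusters.

*Proof:* Let $x_1,x_2,\dots$ be dense in $F=\{f_W\ge1\}$, and choose $x_0$ with $f_W(\pm x_0)>0$. The $t$-th dataset consists of

$$x_1,\ \dots,\ x_t,\qquad\lambda x_0-\sum_{i=1}^tx_i,\qquad-\lambda x_0,$$

where $\lambda$ is so large that the last two points belong to $F$. Then $\mu=0$, and the balance constraint is vacuous. Set $C=tn$. Since $W$ has no loss, every optimum $W_t$ has $E(W_t)\le E(W)$, and loss at most $E(W)/(2t)$ on each bag.

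Suppose that for every $t$ some optimum $W_t$ has fewer than $K$ nonempty clusters. Pass to a subsequence converging to $W'$. Then $\Sigma W'=0$, $E(W')\le E(W)$, and $f_{W'}\ge1$ on $F$. By homogeneity $f_{W'}\ge f_W$, so $\mathrm{conv}\,W'$ has at least $K$ vertices.

The directions of the $x_i$ are dense in the sphere. So each vertex is the unique maximizer over this polytope of some $\langle\cdot,x_i\rangle$. For large $t$, that $x_i$ is assigned to an index whose weight converges to that vertex. This yields $K$ nonempty clusters, a contradiction. ∎

#### 3.5.2 The Relaxed Problem

**Proposition 8:** There is an absolute constant $c\in(0,1]$ with the following property. For large $d$, put $m=cd^2$ and $N=\lfloor(m\log d)/100\rfloor$. Then there is a family $V$ of $N$ vectors spanning $\mathbb R^d$, with $|\Sigma V|^2\le m$, such that every finite set $U$ satisfying

$$\mathrm{conv}\,U\supseteq V,\qquad E(U)\le E(V)+1$$

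has at least $N/2$ points.

*Proof:* See Appendix B.

*Proof of Theorem 2:* Note that $k\ge2N$. Form $W$ by adding $k-N$ copies of $-\Sigma V/(k-N)$ to $V$. Then $\Sigma W=0$, and $E(W)\le E(V)+m/N\le E(V)+1$ for large $d$. The origin is interior to $\mathrm{conv}\,W$, so $f_W>0$ away from the origin.

If $\Sigma W'=0$ and $f_{W'}\ge f_W$, then $h_{W'}\ge h_W$ by (1), so $\mathrm{conv}\,W'\supseteq V$. If also $E(W')\le E(W)$, Proposition 8 applies to the vertex set of $\mathrm{conv}\,W'$. Lemma 7 now gives at least $N/2$ nonempty clusters. ∎

#### 3.5.3 The Original Problem

The next proof uses the classical argument that a polytope with triangular faces is indecomposable [8].

*Proof of Theorem 3:* Let $W$ be the vertex set of a three-dimensional polytope with $k$ vertices and only triangular faces. Suppose $f_{W'}\ge f_W$, where the margin is now the gap between the two best scores.

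On the open normal cone of $w_p$, the best index of $W'$ is unique. It is therefore locally constant, and hence constant on that cone. So $h_{W'}=\langle u_p,\cdot\rangle$ there, for some vertex $u_p$ of $\mathrm{conv}\,W'$.

For each edge $pq$, continuity across the common wall of the two cones gives $u_p-u_q=\lambda_{pq}(w_p-w_q)$. Summing around a triangular face shows that its three coefficients are equal. Adjacent faces share an edge, so all coefficients have one value $\lambda$.

If $\lambda=0$, then $h_{W'}$ is linear, all vectors of $W'$ coincide, and $f_{W'}=0$, which is impossible. So $u_1,\dots,u_k$ are distinct, and Lemma 7 applies with $K=k$. ∎

### 3.6 Discussion

#### 3.6.1 Properties

The upper bound also says something when the ambient dimension is large.

**Corollary 9:** If an optimal solution of (2) has $K\ge2$ nonempty clusters, then its weight matrix has rank $\Omega(\sqrt{K/\log K})$.

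*Proof:* The solution remains optimal when the weights are restricted to their own span. This restricted problem is problem (2) for the orthogonally projected data. Apply Theorem 1 in the span, enlarged to a plane if it is a line. ∎

The constants in Theorems 1 and 2 have not been optimized, and the bounds are not informative for the values $k\le5$ used in the experiments of [12]. The datasets of Lemma 7 come from a compactness argument, and we give no bound on their size.

#### 3.6.2 Relationship with Prior Work

In [12], the passage to MBM is viewed as a slight enlargement of the feasible domain. For $k=2$ the two margins indeed agree. For large $k$, the effect is unbounded. On the datasets of Theorem 3, every optimum of M³IC uses all $k$ clusters, while every optimum of M³IC-MBM uses $O(1)$ of them, however $C$ and $l$ are tuned.

The ceiling concerns global optima, and CCCP can stop at solutions with more clusters. In the example of Section 3.2, symmetry gives a fixed point of CCCP with each weight parallel to its own data point. Above the ceiling, every such solution is suboptimal. So the rule in [12] of keeping the restart with the smallest objective will prefer a solution with empty clusters whenever a restart reaches the global optimum.

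## 4 CONCLUSIONS

In this paper, we have shown that the largest number of nonempty clusters in an optimal solution of M³IC-MBM is $\Theta(d^2\log d)$, while the original M³IC has no such limit. The cause is that the modified margin rewards a large convex hull of weight vectors, without regard to the separation between neighboring clusters. The exact ceiling in small dimensions remains open, as does the ceiling for datasets of size polynomial in $d$.

## APPENDIX A: PROOF OF THE EXCHANGE INEQUALITY

*Proof of Lemma 4:* Start from the family constructed in Section 3.4.1 and replace $S$ by $U$. We will restore the size and the sum using the $M$ copies of the origin. The difficulty is to keep those copies in the slab. Put $a=Z(0)\le H/2$.

Suppose first that $sy>0$ and $a<\rho$. We then lower the total height by at least $sy$. If $Z(w)\ge2Z(q)>0$, we can *drop $q$ through $w$*, replacing $q$ by

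$$q'=q+t(q-w),\qquad t=\frac{Z(q)}{Z(w)-Z(q)}\le1 .$$

Then $Z(q')=0$, the point $q$ lies between $q'$ and $w$, and $|q'|\le2|q|+|w|$. Split the $5s$ given points into quintuples $q_1,\dots,q_5$, each ordered by increasing height.

- If $Z(q_5)\ge2Z(q_1)$, drop $q_1$ through $q_5$.
- Otherwise, insert the point $w\in\mathbb R\nu$ of height $2Z(q_5)\le H$, and drop all five points through it. Here $|w|\le4\rho$, and the total height changes by at most $4Z(q_1)-5Z(q_1)$.

Each quintuple thus lowers the total height by at least $y$. It adds at most one point, changes the sum by $O(\rho)$, and adds $O(\rho^2)$ energy. If $sy=0$ or $a\ge\rho$, we skip this step.

Let $S'\subseteq X$ and $U'$ be all the points removed and inserted so far. Replace the copies of the origin by $M'=M+|S'|-|U'|$ copies of $o'=(\Sigma S'-\Sigma U')/M'$. Here $M'\ge M-4d-s\ge0.9M$. The size and the sum are now those of $W$, and

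$$M'Z(o')=Ma+\sum_{S'}Z-\sum_{U'}Z .$$

The right side is at most $(M+|X|)H/2\le M'H$. It is nonnegative if $sy=0$ or if the lowering step was performed. In the remaining case $y\le a+\rho\le2a$, so $sy\le Ma$ and it is again nonnegative. Thus $o'$ lies in the slab.

The convex hull of the final family contains $W$. Irreducibility gives

$$0\le O(d^2r^2)+E(U)-E(S)+O(s\rho^2)+\frac{\big(|\Sigma S-\Sigma U|+O(s\rho)\big)^2}{0.9M}.$$

Since $s\le M$, this implies (3). ∎

## APPENDIX B: PROOF OF THE RANDOM CONSTRUCTION

The use of a random polytope with a union bound over a net follows Gluskin [3]. We need two standard facts about a standard Gaussian vector $g$ in $\mathbb R^d$.

- (Šidák [9]) For vectors $z_j$ and numbers $t_j\ge0$, we have $\Pr(|\langle z_j,g\rangle|\le t_j\ \forall j)\ge\prod_j\Pr(|\langle z_j,g\rangle|\le t_j)$.
- (Maurey [5]; see also [4]) For a closed set $A$ of positive measure, $\mathbb E\exp(\mathrm{dist}(g,A)^2/4)\le1/\Pr(g\in A)$.

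*Proof of Proposition 8:* Let $g_1,\dots,g_N$ be independent with law $N(0,I/d)$. Put

$$r_i=e^{-i/m},\qquad v_i=r_ig_i,\qquad r_*=d^{-1/100},\qquad\eta=d^{-2/5},\qquad\Delta=d^{1.9}\log d,$$

and let $V=(v_i)$. Then $r_*\le r_i\le1$ and $\sum r_i^2\le m/2$. With probability tending to one, $V$ spans $\mathbb R^d$, $|\Sigma V|^2\le m$, and $0.99\le|g_i|\le1.01$ for all $i$. In particular, $E(V)\le d^2$.

*Step 1: test vectors.* Fix a $(1/d)$-net of the ball of radius $2d$, with at most $(5d^2)^d$ points. For a subset $Q$ of the net with $|Q|\le2d^{1.9}$, define $y_i$ recursively as the point nearest to $g_i$ in the convex set

$$K_i=\big\{y:\ |\langle q,y\rangle|\le r_i/20\ \ \forall q\in Q,\quad|\langle y_j,y\rangle|\le\eta|y_j|\ \ \forall j<i\big\}.$$

Put $e_i=g_i-y_i$ and $D=\sum r_i^2|e_i|^2$. We claim that for a suitable $c$, with probability tending to one,

$$D\le E(Q)/500+O(\Delta)\qquad\text{simultaneously for all such }Q.\tag{6}$$

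Fix $Q$, and let $\varphi(t)=-\log\Pr(|\xi|\le t)$ for a standard normal variable $\xi$. The function $\varphi$ is decreasing, and $L=\int_0^\infty t\varphi(t)\,dt$ is finite. Each constraint involving a $y_j$ fails for $g_i$ with probability at most $2\exp(-d^{1/5}/2)$. So for large $d$, Šidák's inequality gives

$$-\log\Pr(g_i\in K_i\mid g_1,\dots,g_{i-1})\le\beta_i:=\log2+\sum_{q\in Q\setminus\{0\}}\varphi\Big(\frac{r_i\sqrt d}{20|q|}\Big).$$

By Maurey's inequality and the concavity of $t\mapsto t^{r_i^2}$, the conditional expectation of $\exp(dr_i^2|e_i|^2/4)$ is at most $\exp(r_i^2\beta_i)$. The $\beta_i$ are deterministic, so

$$\mathbb E\,e^{dD/4}\le\exp\Big(\sum_ir_i^2\beta_i\Big).$$

For $x\in[i,i+1]$ we have $r_i/2\le e^{-x/m}\le r_i$. Hence, for every $\lambda>0$,

$$\sum_ir_i^2\varphi(\lambda r_i)\le4\int_0^\infty e^{-2x/m}\varphi(\lambda e^{-x/m})\,dx\le\frac{4mL}{\lambda^2}.$$

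This bound does not grow with the number of scales, which is what permits the factor $\log d$ in $N$. It follows that

$$\frac4d\sum_ir_i^2\beta_i\le O(d)+6400\,cL\,E(Q).$$

Choose $c$ with $6400cL\le1/500$. There are $\exp(O(d\Delta))$ choices of $Q$, so Markov's inequality and a union bound prove (6).

Fix an outcome with all the properties above. We will use the following estimate twice. Suppose that $p$ unit vectors have pairwise inner products at most $20\eta$ in absolute value. Suppose that each has inner product at least $r_*/4$ with a vector $z$ of norm at most $d^{1/8}$. Then

$$p\le32|z|^2/r_*^2.\tag{7}$$

Indeed, summing the vectors gives $p^2r_*^2/16\le|z|^2(p+20\eta p^2)$, and $20\eta|z|^2\le r_*^2/32$ for large $d$.

*Step 2: the structure of a cheap enclosure.* Let $U$ be as in the proposition, so that $E(U)\le2d^2$. Call $u\in U$ *long* if $|u|>d^{1/20}$, and *short* otherwise. There are at most $2d^{1.9}$ long points. Let $Q$ be the set of their nearest net points, so that $E(Q)\le2E(U_{\rm long})$, and take the corresponding $y_i$.

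Call $i$ *good* if $|e_i|\le1/10$, and put $a_i=r_iy_i$. Since $0\in K_i$, we have $\langle e_i,y_i\rangle\ge0$ and $|y_i|\le|g_i|$. For good $i\ne j$ and long $u$, the definitions give

$$0.89r_i\le|a_i|\le1.01r_i,\qquad\langle v_i,a_i\rangle\ge|a_i|^2,$$
$$|\langle a_i,a_j\rangle|\le2\eta|a_i||a_j|,\qquad|\langle u,a_i\rangle|\le0.13|a_i|^2.\tag{8}$$

Because $v_i\in\mathrm{conv}\,U$, each good $i$ can be assigned to some $u\in U$ with $\langle u,a_i\rangle\ge\langle v_i,a_i\rangle$. By (8), this $u$ is short. For short $u$, let $I_u$ be the set of indices assigned to it, and put $s_u=\sum_{i\in I_u}a_i$. By (7), $|I_u|\le32d^{0.12}$. Expanding the square gives

$$|u|^2\ge|u-s_u|^2+\sum_{i\in I_u}\big(2\langle v_i,a_i\rangle-|a_i|^2\big)-\sum_{i\ne j\in I_u}\langle a_i,a_j\rangle .$$

Each term of the middle sum equals $|v_i|^2-r_i^2|e_i|^2$. By (8), the last sums total $O(\eta d^{0.12}d^2)=O(\Delta)$ over all short $u$. An index that is not good has $|v_i|^2\le103r_i^2|e_i|^2$. Summing over short $u$ and using $E(U)\le E(V)+1$, we obtain

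$$E(U_{\rm long})+\sum_{u\ \rm short}|u-s_u|^2\le103D+O(\Delta).$$

By (6), $D\le E(U_{\rm long})/250+O(\Delta)$. Consequently

$$D=O(\Delta),\qquad\sum_{u\ \rm short}|u-s_u|^2=O(\Delta).\tag{9}$$

In particular, all but $100D/r_*^2=o(N)$ indices are good.

*Step 3: few indices share a point.* Split each $I_u$ into disjoint pairs, leaving at most one index over. For a pair $i,j$ with $|a_i|\le|a_j|$, put

$$x=a_i-ta_j,\qquad t=|a_i|^2/|a_j|^2 .$$

Then $|ta_j|\le|a_i|$ and $0.9|a_i|\le|x|\le2|a_i|$. From $v_i=a_i+r_ie_i$ and (8),

$$\langle v_i,x\rangle\ge(1-2\eta)|a_i|^2-0.1r_i|a_i|\ge0.8|a_i|^2 .$$

Every long $u$ has $\langle u,x\rangle\le0.26|a_i|^2$. So some short $u'$ has $\langle u',x\rangle\ge0.8|a_i|^2$.

The set $I_{u'}$ contains both of $i,j$ or neither. If it contains both, the terms $|a_i|^2$ and $-t|a_j|^2$ in $\langle s_{u'},x\rangle$ cancel. In either case,

$$|\langle s_{u'},x\rangle|=O(\eta d^{0.12})|a_i|\le0.1|a_i|^2 .$$

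Thus $\langle u'-s_{u'},x/|x|\rangle\ge0.35|a_i|\ge r_*/4$.

By (8), the unit vectors $x/|x|$ of different pairs have inner products at most $20\eta$ in absolute value. Also $|u'-s_{u'}|\le d^{1/8}$ for large $d$. Applying (7) to each $u'-s_{u'}$ and then (9), the number of pairs is $O(\Delta/r_*^2)=o(N)$.

The number of good indices is at most $|U|$ plus twice the number of pairs. Hence $|U|\ge(1-o(1))N\ge N/2$. ∎
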